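# Feasible and approximately optimal solutions of multi-marginal optimal transport beyond continuous costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neufeld and Xiang relax the marginal constraints of multi-marginal optimal transport to finitely many moment constraints. For a Lipschitz cost, they recover a feasible coupling whose sub-optimality is of order $\delta$, the Wasserstein radius of the moment sets. We extend their approximation theorem to discontinuous costs, keeping the relaxation and changing the recovery step. The new scheme converges for every bounded semi-algebraic cost and all absolutely continuous marginals on cubes. For bounded densities of bounded variation its error is $O(1/\log(1/\delta))$, and this order is optimal. Under a corkscrew condition on the cost the error is $O(\delta^\alpha)$, and we determine the best $\alpha$ up to a dimensional factor. Under a transversality condition, which covers Value-at-Risk bounds, we obtain the rate of the Lipschitz case.

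## 1. Introduction

This paper is about approximating multi-marginal optimal transport (MMOT) problems whose cost has jumps. Let $\mu_1,\dots,\mu_N$ be probability measures on Polish spaces $\mathcal X_1,\dots,\mathcal X_N$, let $\Gamma(\mu_1,\dots,\mu_N)$ be the set of their couplings, and let $f$ be a cost on $\mathcal X=\prod_i\mathcal X_i$. The problem is
$$\mathsf{OT}:=\inf_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int_{\mathcal X} f\,d\mu .$$

Alfonsi, Coyaud, Ehrlacher and Lombardi [1] proposed to prescribe only finitely many moments of each marginal. This gives a lower bound and a sparse but infeasible solution. Neufeld and Xiang [14, Theorem 2.11] restore feasibility by a gluing operation called reassembly. For an $L$-Lipschitz cost it loses at most $L\delta$, where $\delta$ is the sum of the $W_1$-radii of the moment sets. De Pascale, Nenna and Pinheiro [8] prove $\Gamma$-convergence of the relaxation for lower semi-continuous costs, without a rate, and reduce repulsive costs to continuous ones. Refined approximation rates for specific or smooth continuous costs appear in [1, 3, 9].

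Many costs of interest are discontinuous. Sharp bounds on the probability of an event under given marginals are MMOT problems with an indicator cost. Examples arise in Value-at-Risk aggregation [18] and adversarial classification [19]. Optimal couplings can then be concentrated on the discontinuity set. Entropic regularization may converge to a different problem [6], and reassembly may lose a constant however fine the relaxation is (Example 2.2). We know of no earlier error bound for the moment relaxation that covers a general class of such costs.

Our approach is to move most of the mass of the relaxed solution in a way that avoids upward jumps of $f$, and to reassemble only the remainder. The contributions are as follows.

1. We introduce *guided reassembly*. Its error bound holds on Polish spaces and contains the Lipschitz bound of [14] (Proposition 2.4).
2. We prove an $O(1/\log(1/\delta))$ bound for all bounded semi-algebraic costs, and for all piecewise Lipschitz costs with semi-algebraic pieces of any dimension. No semi-continuity is needed (Theorem 2.7(i)).
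3. We give geometric conditions for Hölder rates and for the first-order rate (Theorem 2.7(ii), (iii)).
4. We show that the logarithmic rate is optimal, and that the Hölder exponent is optimal up to a dimensional factor. The exponent can be arbitrarily small even for the indicator of a convex polytope in $\mathbb R^3$ (Theorem 3.1).

Section 2 presents the scheme and its error bounds, and Section 3 the lower bounds. The proofs are collected in Section 4.

## 2. Approximation of MMOT with discontinuous costs

### 2.1. Settings and notations

Let $\mathsf d_i$ be the metric of $\mathcal X_i$, and put $\mathsf d(x,y)=\sum_i\mathsf d_i(x_i,y_i)$. We write $\nu_i$ for the $i$-th marginal of a measure $\nu$ on $\mathcal X$, and $|\nu|$ for its mass.

**Assumption 2.1.** Each $\mu_i$ has a finite first moment. The cost $f$ is Borel, and there are $L,\Omega\ge0$ with
$$|f(x)-f(y)|\le\Omega+L\,\mathsf d(x,y)\qquad\forall x,y\in\mathcal X .$$

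This assumption is in force throughout. Lipschitz costs satisfy it with $\Omega=0$, and every bounded Borel cost satisfies it.

For test functions $\mathcal G_i\subset L^1(\mu_i)$, the moment set $[\mu_i]_{\mathcal G_i}$ consists of the probability measures with finite first moment that give each $g\in\mathcal G_i$ the same integral as $\mu_i$. The relaxed problem is
$$\mathsf{OT}_{\rm relax}:=\inf\Big\{\int f\,d\nu:\ \nu_i\in[\mu_i]_{\mathcal G_i}\ \forall i\Big\}.$$
We let $\delta>0$ be any number with
$$\delta\ge\sum_{i=1}^N\ \sup_{\nu\in[\mu_i]_{\mathcal G_i}}W_1(\mu_i,\nu).$$
If the $\mathcal G_i$ are finite, Tchakaloff's theorem provides finitely supported $\epsilon_0$-optimal relaxed solutions for every $\epsilon_0>0$. See [14, Proposition 2.5(i)], whose proof uses no regularity of $f$.

### 2.2. The approximation scheme

Let $X\sim\hat\mu$. By the gluing lemma there is a random vector $Y$ with $Y_i\sim\mu_i$ and $\mathbb E\,\mathsf d_i(X_i,Y_i)=W_1(\hat\mu_i,\mu_i)$ for all $i$. The law of $Y$ is called a *reassembly* of $\hat\mu$ in [14]. This notion and $W_1$ extend by homogeneity to finite measures of equal mass.

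**Example 2.2** (Reassembly fails at jumps). Let $\mu_1=\mu_2$ be uniform on $[0,1]$ and let $f=\mathbb 1_{\{x_1>x_2\}}$, so that $\mathsf{OT}=0$. Use the hat functions of the grid $\{j/k\}$, and let $I_j$ be the Voronoi cell of $j/k$ in $[0,1]$. Putting mass $|I_j|$ at $(j/k,j/k)$ gives an optimal relaxed solution. Spreading each atom uniformly over $I_j\times I_j$ is a reassembly, and its cost is $1/2$ for every $k$.

As stated, [14, Theorem 2.11] requires $f$ to be Lipschitz only on a Borel set $D$, with an error term for the values of $f$ outside $D$. Taking $D=\{x_1>x_2\}$ shows that the statement fails in this generality, because its proof does not account for mass entering or leaving $D$. The case $D=\mathcal X$, on which the algorithms of [14] rest, is unaffected.

**Definition 2.3** (Guided reassembly). A *guide* for $\hat\mu$ is a measure $\gamma$ on $\mathcal X\times\mathcal X$ whose two marginals $\gamma',\gamma''$ satisfy $\gamma'\le\hat\mu$ and $\gamma''_i\le\mu_i$ for all $i$. Its *defect* is
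$$\Delta(\gamma):=\int\big[f(y)-f(x)+L\,\mathsf d(x,y)\big]\,\gamma(dx,dy)+\Omega\,(1-|\gamma|).$$
A *guided reassembly* is the sum of $\gamma''$ and a reassembly of $\hat\mu-\gamma'$ with marginals $\mu_i-\gamma''_i$.

**Proposition 2.4** (Error of a guided reassembly). *Let $\hat\mu$ be an $\epsilon_0$-optimal relaxed solution and $\gamma$ a guide for it. Every corresponding guided reassembly $\tilde\mu$ belongs to $\Gamma(\mu_1,\dots,\mu_N)$, and for every $\Delta\ge\Delta(\gamma)$,*
$$\mathsf{OT}_{\rm relax}\le\mathsf{OT}\le\int f\,d\tilde\mu\le\mathsf{OT}_{\rm relax}+\epsilon_0+L\delta+\Delta .\tag{2.1}$$

*Proof.* See Section 4.1. ∎

For a Lipschitz cost the guide $\gamma=0$ has defect $0$, and (2.1) is the bound of [14], for arbitrary marginals. The task is to find guides of small defect when $\Omega>0$.

### 2.3. Error bounds in the Euclidean case

**Setting 2.5.** Let $\mathcal X_i=[0,1]^{d_i}$ with the maximum norm, and put $d=\max_id_i$ and $n=\sum_id_i$. Each $\mu_i$ has a density $p_i$, extended by zero to $\mathbb R^{d_i}$. Fix any $\rho\ge1$ and put
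$$\tau:=\sum_i\mu_i(p_i>\rho),\qquad \omega(r):=\sum_i\sup_{0<t\le r}\|p_i*\varphi_{t^2I}-p_i\|_{L^1},$$
where $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

We always have $\omega(r)\to0$ as $r\to0$, and $\omega(r)=O(r)$ for densities of bounded variation. The closed cube with center $x$ and radius $r$ is denoted by $B(x,r)$. The *simplicial test functions* are the piecewise affine hat functions $g_v$ of a triangulation of $\mathcal X_i$. For mesh size $\eta$ they allow $\delta=2N\eta$ [14, Proposition 3.7].

**Definition 2.6** (Classes of costs). A set $Q\subset\mathbb R^n$ is *safe* for $x$ if $f(y)\le f(x)+L\,\mathsf d(x,y)$ for all $y\in Q\cap\mathcal X$. Let $\kappa,r_0\in(0,1]$.

- $f$ is *tame* if $f(x)=\Phi(x,\theta(x))$, where $\Phi$ is Lipschitz and $\theta$ is a bounded semi-algebraic map from $\mathcal X$ to a Euclidean space.
- $f$ is *$\kappa$-thick* if, for all $x\in\mathcal X$ and $0<r\le r_0$, the cube $B(x,r)$ contains a cube of radius $\kappa r$ that is safe for $x$.
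- $f$ is *$\kappa$-transversal* if there is a finite set $\mathcal U$ of Euclidean unit vectors, each lying in one of the factors $\mathbb R^{d_i}$, with the following property. For each $x$ there is $v(x)\in\mathcal U$ such that $B(x+tv(x),\kappa t)$ is safe for $x$ whenever $0<t\le r_0$.

Bounded semi-algebraic costs are tame. So are costs that are Lipschitz on each piece of a finite semi-algebraic partition: let $\theta$ list the indicators of the pieces.

A cost is thick if it is Lipschitz on each member of a finite cover of $\mathcal X$ by Lipschitz domains or by convex sets with non-empty interior.

For $f_0$ Lipschitz, the cost $f_0+\mathbb 1_{\{g>0\}}$ is transversal if $0$ is a regular value of $g\in C^1(\mathbb R^n)$. If $d=1$ and $\phi$ is bounded and monotone, then $f_0+\phi(x_1+\dots+x_N)$ is transversal with $\kappa=1/N$ and a single vector in $\mathcal U$.

Our main result is the following.

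**Theorem 2.7** (Approximation of MMOT with discontinuous costs). *Under Setting 2.5, let $\delta\le1/2$ and let $\hat\mu$ be a finitely supported $\epsilon_0$-optimal relaxed solution. Then $\hat\mu$ has a guided reassembly $\tilde\mu\in\Gamma(\mu_1,\dots,\mu_N)$ that satisfies (2.1) with $\Delta$ as follows.*

*(i) If $f$ is tame, then*
$$\Delta=\frac{C}{\log(1/\delta)}+\Omega\big(\tau+\omega(\delta^{1/4})\big),$$
*where $C$ depends only on $f,L,\Omega,\rho$ and the dimensions.*

*(ii) If $f$ is $\kappa$-thick and $\delta\le r_0^2$, then*
$$\Delta=2NL\sqrt\delta+\Omega\big(\tau+3\cdot13^dN\rho\,\delta^\alpha\big),\qquad \alpha=\frac{(\kappa/24)^d}{8N}.$$
*If moreover $1/\rho\le p_i\le\rho$ on $\mathcal X_i$ for all $i$, this also holds with $\alpha=(\kappa/12)^d/(8\rho^2)$, which does not involve $N$.*

*(iii) If $f$ is $\kappa$-transversal and the test functions are simplicial with mesh size $\eta$, then*
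$$\Delta=4NL\eta+\Omega\tau+C_d\,|\mathcal U|\,\rho\,\kappa^{-1}(L+\Omega/r_0)\,\eta ,$$
*where $C_d$ depends only on $d$.*

*Proof.* See Section 4.2. ∎

Letting $\delta\to0$ and then $\rho\to\infty$ gives convergence for all absolutely continuous marginals. Now suppose that the densities are bounded, and in case (i) of bounded variation. Uniform grids then give a feasible $\epsilon$-optimal coupling and an $\epsilon$-accurate lower bound with
$$\exp(O(1/\epsilon)),\qquad O(\epsilon^{-d/\alpha}),\qquad O(\epsilon^{-d})$$
test functions per marginal in the three cases. The last order is the one obtained in [14] for Lipschitz costs.

**Remark 2.8** (Scope). Absolute continuity cannot simply be dropped. If $f=\mathbb 1_{\{x_1\ge x_2\}}$ and $\mu_1=\mu_2$ is a Dirac mass at an irrational point, then $\mathsf{OT}=1$, while $\mathsf{OT}_{\rm relax}=0$ on every uniform grid.

The guide in (iii) is explicit. Given the safe cubes, the guide in (ii) solves a linear program whose size, for fixed $d$, is polynomial in $N$, $\log(1/\delta)$ and the number of atoms of $\hat\mu$. The guide in (i) uses vector fields supplied by an existence theorem, and its constant is not explicit. We do not study the cost of solving the relaxed problem.

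## 3. Optimality of the error bounds

In this section $f=1-\mathbb 1_F$, where $F$ is a finite union of closed convex polytopes. Such a cost is tame and lower semi-continuous, and we take $L=0$ and $\Omega=1$. The bounds concern $\mathsf{OT}-\mathsf{OT}_{\rm relax}$, so they limit (2.1) whichever recovery step is used. They are worst-case bounds: the marginals depend on the test functions.

**Theorem 3.1** (Lower bounds).

*(i) Let $N=2$ and $d_1=d_2=2$. There are a union $F$ of three parallelograms and constants $c,C>0$ with the following property. For the simplicial test functions of every sufficiently fine uniform grid, of mesh size $\eta$, there are marginals with $7/8\le p_i\le9/8$ and $\omega(r)\le Cr$ such that*
$$\mathsf{OT}-\mathsf{OT}_{\rm relax}\ge c/\log(1/\eta).$$

*(ii) Let $N\ge2$, $d_i=d$, $\kappa\in\{2^{-3},2^{-4},\dots\}$ and $m\ge1$. There is $F$ such that $f$ is $\kappa$-thick with $r_0=1/2$ and the following holds. For all bounded test functions with $|\mathcal G_1|\le m$, there are marginals with $p_i\le2$ such that*
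$$\mathsf{OT}-\mathsf{OT}_{\rm relax}\ge c\,m^{-\beta},\tag{3.1}$$
*where $c=2^{-d-5}$ and $\beta=4(4\kappa)^d/(Nd)$.*

*(iii) Let $N=3$, $d_i=1$ and $\beta>0$. There are a convex polytope $F$ with non-empty interior and $c>0$ such that, for every $m\ge1$ and all bounded test functions with $|\mathcal G_1|\le m$, some marginals with $p_i\le2$ satisfy (3.1).*

*Proof.* See Section 4.3. ∎

Part (i) matches Theorem 2.7(i). On uniform grids with $m$ vertices, Theorem 2.7(ii) gives the rate $m^{-\alpha/d}$, and the ratio of $\alpha/d$ to the exponent in part (ii) depends only on $d$.

## 4. Proofs of theoretical results

### 4.1. Proof of the result in Section 2.2

*Proof of Proposition 2.4.* The measures $\hat\mu-\gamma'$ and $\mu_i-\gamma_i''$ are non-negative and have mass $1-|\gamma|$. Hence $\tilde\mu$ is well defined and has marginals $\mu_i$. The first two inequalities in (2.1) are then immediate. Kantorovich–Rubinstein duality gives
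$$W_1(\hat\mu_i-\gamma_i',\,\mu_i-\gamma_i'')\le W_1(\hat\mu_i,\mu_i)+\int\mathsf d_i(x_i,y_i)\,d\gamma .$$
By Assumption 2.1, reassembling the remainder therefore raises its cost by at most $\Omega(1-|\gamma|)+L\delta+L\int\mathsf d\,d\gamma$. Replacing $\gamma'$ by $\gamma''$ adds $\int(f(y)-f(x))\,d\gamma$. Thus $\int f\,d\tilde\mu\le\int f\,d\hat\mu+L\delta+\Delta(\gamma)$. ∎

### 4.2. Proofs of results in Section 2.3

By Proposition 2.4, it suffices to construct guides of defect at most $\Delta$. In parts (i) and (ii), $(X,Y)$ is a pair defining a reassembly of $\hat\mu$. Thus $X\sim\hat\mu$, $Y_i\sim\mu_i$ and $\mathbb E\,\mathsf d(X,Y)\le\delta$. Since $X$ takes finitely many values, all choices depending on $X$ are measurable.

For part (i), we move each atom along a random flow on which $f$ does not jump. This smooths each marginal with a kernel whose shape depends on the atom. Averaging over the scale of the flow then makes the effect of that dependence small.

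We use the following facts from semi-algebraic geometry. Norms in these facts and in Lemmas 4.1 and 4.2 are Euclidean.

**(F1) Lipschitz stratifications** (see [13, 15, 17], and [16, Proposition 1.5] for the formulation by vector fields). Let $Z$ be compact and semi-algebraic, and let $Z'\subset Z$ be semi-algebraic. There is a finite filtration $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z$ by closed semi-algebraic sets with these properties. Each $Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold, whose components are called strata. The set $Z'$ is a union of strata. There is $C$ such that, whenever $Z^{j-1}\subset W\subset Z^j$, every vector field on $W$ that is tangent to the strata, $1$-Lipschitz and bounded by $1$ extends to a $C$-Lipschitz field on $Z$ tangent to the strata.

**(F2) Sard's theorem and Łojasiewicz's inequality** [5]. The critical values of a semi-algebraic $C^1$ map into $\mathbb R^k$ form a semi-algebraic set of dimension less than $k$. If $a,b$ are continuous semi-algebraic functions on a compact set and $\{a=0\}\subset\{b=0\}$, then $|a|\ge c|b|^q$ for some $c>0$ and $q\ge1$.

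**(F3) Volumes of tubes** [21]. The $r$-neighborhood of a bounded semi-algebraic subset of $\mathbb R^k$ of dimension less than $k$ has volume $O(r)$ for $r\le1$.

**Lemma 4.1.** *Let $\theta$ be a bounded semi-algebraic map on $\mathcal X$, let $Z$ be the closure of its graph, and let $\pi_i$ be the projection onto $\mathbb R^{d_i}$. There are non-empty compact semi-algebraic sets $E_i\subset\mathcal X_i$ with $\dim E_i<d_i$, and constants $c>0$ and $q\ge1$, with the following property. Put $\sigma(x)=\min_i\operatorname{dist}(x_i,E_i)$. For each $x\in\mathcal X$ there are $1$-Lipschitz vector fields $V_1,\dots,V_n$ on $Z$, bounded by $1$, such that:*

*(a) every linear combination of them generates a flow that preserves the graph of $\theta$;*

*(b) for each $i$, the $d_i\times n$ matrix $A_i$ with columns $\pi_iV_l(x,\theta(x))$ satisfies $A_iA_i^{\mathsf T}\succeq c\,\sigma(x)^{2q}I$.*

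*Proof.* Apply (F1) with $Z'$ the graph of $\theta$. Let $V$ be a Lipschitz field tangent to the strata, and extend it to a bounded Lipschitz field on the ambient space. Through each point of a stratum there is a local integral curve inside that stratum, and integral curves are unique. So, for a trajectory starting in $Z$, the set of times spent in each stratum is open. The union of these sets is closed because $Z$ is closed. By connectedness the trajectory stays in one stratum. This gives (a) for all tangent fields.

Let $\mathcal V$ be the convex symmetric set of tangent fields that are $1$-Lipschitz and bounded by $1$. Define
$$s_i(z)=\inf_{|w|=1}\ \sup_{V\in\mathcal V}\langle w,\pi_iV(z)\rangle .$$
This function is $1$-Lipschitz on $Z$.

Let $z\in Z^j\setminus Z^{j-1}$, and let $P_z$ be the orthogonal projection onto the tangent space at $z$. Put $r(z)=\min\{1,\operatorname{dist}(z,Z^{j-1})\}>0$. For a unit tangent vector $v$, (F1) extends the field that equals $0$ on $Z^{j-1}$ and $r(z)v$ at $z$. As $Z$ is bounded, a fixed positive multiple of the extension lies in $\mathcal V$. Hence, for some $c_0>0$,
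$$s_i(z)\ge s_i^0(z):=c_0\,r(z)\min_{|w|=1}|P_z\pi_i^{\mathsf T}w| .$$

The function $s_i^0$ is semi-algebraic, and it vanishes only at critical points of $\pi_i$ restricted to a stratum. Let $E_i$ be the closure of the set of critical values, with one point of $\mathcal X_i$ added. By (F2), $\dim E_i<d_i$. The function
$$s_i^1(z)=\sup_{z'\in Z}\big(s_i^0(z')-|z-z'|\big)$$
is continuous and semi-algebraic, and $s_i^0\le s_i^1\le s_i$. So (F2) gives $s_i(z)\ge c\operatorname{dist}(\pi_iz,E_i)^q$, with $c$ and $q$ common to all $i$.

Finally, let $z=(x,\theta(x))$. The convex set $\{\pi_iV(z):V\in\mathcal V\}$ contains $0$ and the open ball of radius $s_i(z)$. For each $i$ and each basis vector $e$ of $\mathbb R^{d_i}$, choose $V\in\mathcal V$ with $\pi_iV(z)=\frac12s_i(z)e$. These $n$ fields satisfy (b). ∎

The next lemma is a variable-kernel estimate in the spirit of Calderón and Zygmund [7]. What matters is that its constant does not depend on the range of scales, and that the loss for degenerate $\Sigma$ is an arbitrarily small power. We write $\lambda(\Sigma)$ for the least eigenvalue.

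**Lemma 4.2.** *Let $k,K\ge1$, $D=k(k+1)/2$, $D<p<\infty$ and $0<t_0<t_1$. For a bounded, compactly supported Borel function $u$ on $\mathbb R^k$, put*
$$T_\Sigma u=\int_{t_0}^{t_1}\big(u*\varphi_{t^2\Sigma}-u*\varphi_{t^2I}\big)\frac{dt}t .$$
*There is a function $u^\sharp$ with $\|u^\sharp\|_p\le C(k,K,p)\|u\|_p$ such that*
$$|T_\Sigma u(y)|\le\lambda(\Sigma)^{-D/p}u^\sharp(y)\qquad\text{for all }y\text{ and all }0\prec\Sigma\preceq KI .$$

*Proof.* The derivative of $T_\Sigma$ in the direction of a symmetric matrix $M$ has Fourier multiplier
$$\frac{\xi^{\mathsf T}M\xi}{2\,\xi^{\mathsf T}\Sigma\xi}\Big(e^{-t_1^2\xi^{\mathsf T}\Sigma\xi/2}-e^{-t_0^2\xi^{\mathsf T}\Sigma\xi/2}\Big).$$
The second factor has $L^p$ multiplier norm at most $2$. Linear substitutions preserve multiplier norms. In the variable $\Sigma^{1/2}\xi$, the first factor is a combination of second-order Riesz transforms with coefficients at most $|M|/\lambda(\Sigma)$. These transforms are bounded on $L^p$ [20], so
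$$\|\lambda(\Sigma)\nabla_\Sigma T_\Sigma u\|_p\le C\|u\|_p .$$
Put
$$h(y)^p=\int_{0\prec\Sigma\prec2KI}|\lambda(\Sigma)\nabla_\Sigma T_\Sigma u(y)|^p\,d\Sigma .$$
Fubini's theorem gives $\|h\|_p\le C\|u\|_p$.

Fix $y$ and $0\prec\Sigma\preceq KI$. In the $D$-dimensional space of symmetric matrices, consider the ball with center $\Sigma$ and radius $\lambda(\Sigma)/2$. It lies in the domain of integration, and on it $\lambda\ge\lambda(\Sigma)/2$. By Morrey's inequality, the oscillation of $\Sigma'\mapsto T_{\Sigma'}u(y)$ on this ball is at most $C\lambda(\Sigma)^{-D/p}h(y)$.

Now let $\Sigma_s=(1-s)\Sigma+sI$ for $s\in[0,1]$, and let $\lambda_0=\min\{1,\lambda(\Sigma)\}$. Then $\lambda(\Sigma_s)\ge\max\{\lambda_0,s\}$. The part $s\le\lambda_0$ of this segment, and each part $2^j\lambda_0\le s\le2^{j+1}\lambda_0$, is therefore covered by a bounded number of such balls. Since $T_I=0$,
$$|T_\Sigma u(y)|\le C\sum_{j\ge0}(2^j\lambda_0)^{-D/p}h(y)\le C'\lambda(\Sigma)^{-D/p}h(y).$$
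Take $u^\sharp=C'h$. ∎

*Proof of Theorem 2.7(i).* We may assume that $\delta$ is small. Otherwise we take $\gamma=0$ and enlarge $C$.

*Step 1: a good event.* Use the notation of Lemma 4.1. Put $r=\delta^{1/(8q)}$ and
$$G=\{\mathsf d(X,Y)\le r/(2d),\ \ \sigma(Y)\ge r,\ \ p_i(Y_i)\le\rho\ \ \forall i\}.$$
The law of $Y_i$ restricted to $G$ has density at most $\rho$. Markov's inequality and (F3) give
$$\mathbb P(G^c)\le\tau+C\delta/r+Cr,\qquad \mathbb E\big[\mathbb 1_G\,\sigma(Y)^{-1/2}\big]\le C.\tag{4.1}$$
Take the fields $V_l$ and the matrices $A_i$ associated with $x=X$, and put $\Sigma_i=A_iA_i^{\mathsf T}\preceq nI$. On $G$ we have $\sigma(X)\ge\sigma(Y)/2$, so
$$\lambda(\Sigma_i)\ge c\,\sigma(Y)^{2q}\ge c\,\delta^{1/4}.\tag{4.2}$$

*Step 2: the guide.* Put $\ell=\frac14\log(1/\delta)$. Let $a$ be a standard Gaussian vector in $\mathbb R^n$, and let $t$ have density $1/(\ell t)$ on $[\delta^{1/2},\delta^{1/4}]$. Take $a$, $t$ and $(X,Y)$ independent. Let $z_a(\cdot)$ be the trajectory of $V_a=\sum_la_lV_l$ starting at $z=(X,\theta(X))$. By Lemma 4.1(a), $z_a(t)=(X',\theta(X'))$ for some $X'\in\mathcal X$. Since $\Phi$ is Lipschitz,
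$$|f(X')-f(X)|+L\,\mathsf d(X,X')\le Ct|a| .$$

Let $\nu_i(B)=\mathbb P(G,\ X_i'\in B)$ and $w_i=d(\nu_i\wedge\mu_i)/d\nu_i\in[0,1]$. As in the rounding procedure of [2], we remove the excess mass:
$$\gamma(dx,dy)=\prod_iw_i(y_i)\ \mathbb P(G,\ X\in dx,\ X'\in dy).$$
This is a guide. The inequality $1-\prod_iw_i\le\sum_i(1-w_i)$ gives
$$\Delta(\gamma)\le C\delta^{1/4}+\Omega\Big(\mathbb P(G^c)+\sum_i\sup_{B\subset\mathcal X_i}\big(\nu_i(B)-\mu_i(B)\big)\Big).\tag{4.3}$$

*Step 3: comparison with a Gaussian.* Condition on $(X,Y,t)$, within $G$. We have $X_i'=X_i+t(A_ia+R(a))$, where
$$R(a)=\frac1t\int_0^t\pi_i\big[V_a(z_a(s))-V_a(z)\big]\,ds .$$
Let $b=\log(1/\delta)$, so that $tb\le1$. For $|a|,|a'|\le b$ and $s\le t$ we have $|z_a(s)-z|\le Csb$, and Gronwall's inequality gives $|z_a(s)-z_{a'}(s)|\le Cs|a-a'|$. The difference of the brackets for $a$ and $a'$ equals
$$\big[V_{a-a'}(z_a(s))-V_{a-a'}(z)\big]+\big[V_{a'}(z_a(s))-V_{a'}(z_{a'}(s))\big].$$
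Hence $R$ is $Ctb$-Lipschitz on $\{|a|\le b\}$, and $R(0)=0$.

Put $\Psi(a)=a+A_i^{\mathsf T}\Sigma_i^{-1}R(a)$, so that $X_i'=X_i+tA_i\Psi(a)$. By (4.2), $\Psi-\mathrm{id}$ is $\zeta$-Lipschitz on the ball, with $\zeta=Cb\,\delta^{1/8}<1$. On the ball, $\Psi$ is therefore injective, its Jacobian is at least $(1-\zeta)^n$ almost everywhere, and $\varphi_I(\Psi(a))\ge e^{-3\zeta b^2/2}\varphi_I(a)$. The area formula gives, for every Borel set $B'$,
$$\mathbb P(\Psi(a)\in B')\le(1-\zeta)^{-n}e^{3\zeta b^2/2}\,\mathbb P(a\in B')+\mathbb P(|a|>b)\le\mathbb P(a\in B')+C\delta^{1/16}.$$
So the conditional law of $X_i'$ is within $C\delta^{1/16}$ of $\mathcal N(X_i,t^2\Sigma_i)$ in total variation.

Moving the center of this Gaussian to $Y_i$ changes it in total variation by at most
$$\frac{C\,\mathsf d(X,Y)}{t\sqrt{\lambda(\Sigma_i)}}\le C\delta^{-5/8}\,\mathsf d(X,Y).$$
Taking expectations, for a Borel set $B\subset\mathcal X_i$ and $u=\mathbb 1_B$ we obtain
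$$\nu_i(B)\le\mathbb E\big[\mathbb 1_G\,(u*\varphi_{t^2\Sigma_i})(Y_i)\big]+C\delta^{1/16}.$$

*Step 4: averaging over scales.* With $t_0=\delta^{1/2}$ and $t_1=\delta^{1/4}$, the last expectation equals
$$\mathbb E\big[\mathbb 1_G\,(u*\varphi_{t^2I})(Y_i)\big]+\ell^{-1}\,\mathbb E\big[\mathbb 1_G\,T_{\Sigma_i}u(Y_i)\big].$$
The first term is at most $\mu_i(B)+\sup_{t\le\delta^{1/4}}\|p_i*\varphi_{t^2I}-p_i\|_1$. For the second, apply Lemma 4.2 with $k=d_i$, $K=n$ and $p=1+4qD$. Hölder's inequality, (4.2) and (4.1) give
$$\mathbb E\big[\mathbb 1_G|T_{\Sigma_i}u(Y_i)|\big]\le\Big(\mathbb E\big[\mathbb 1_G\lambda(\Sigma_i)^{-1/(4q)}\big]\Big)^{1-1/p}\rho^{1/p}\|u^\sharp\|_p\le C,$$
uniformly in $B$. Insert these bounds and (4.1) into (4.3), and absorb the positive powers of $\delta$ into $C/\ell$. ∎

Part (ii) rests on a volume bound for mean porous sets, of the kind studied by Koskela and Rohde [12]. We prove the form we need with Garsia's moment argument [11]. From here on, distances are in the maximum norm.

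**Lemma 4.3.** *Let $k\le d$, let $S\subset\mathbb R^k$ be a non-empty Borel set, and let $t_j=2^{-j}t_0$ with $t_0\le1$. Say that $y$ sees a hole at scale $j$ if $B(y,2t_j)$ contains a point at distance at least $\kappa t_j$ from $S$. Put $H_j=\{\kappa t_j/2<\operatorname{dist}(\cdot,S)<\kappa t_j\}$.*

*(a) If $\operatorname{dist}(y,S)<\kappa t_j/2$ and $y$ sees a hole at scale $j$, then $|H_j\cap B(y,3t_j)|\ge(\kappa t_j/2)^k$.*

*(b) The set of points of $S\cap[0,1]^k$ that see holes at $\ell$ or more scales has volume at most $2\cdot13^d\exp\big(-\frac12(\kappa/24)^d\ell\big)$.*

*Proof.* (a) By continuity, some $z\in B(y,2t_j)$ has distance $\frac34\kappa t_j$ from $S$. The open cube of radius $\kappa t_j/4$ about $z$ lies in $H_j\cap B(y,3t_j)$.

(b) Take nested grids of cubes with side lengths $6t_j$, generating $\sigma$-fields $\mathcal F_j$. On a cube of the coarsest grid, with normalized Lebesgue measure, put $a_j=\mathbb E[\mathbb 1_{H_j}\mid\mathcal F_j]$ and $A=\sum_ja_j$. The $H_j$ are disjoint, so $\mathbb E[\sum_{j'\ge j}a_{j'}\mid\mathcal F_j]\le1$. Successive conditioning in
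$$A^l\le l!\sum_{j_1\le\dots\le j_l}a_{j_1}\cdots a_{j_l}$$
gives $\mathbb EA^l\le l!$, and thus $\mathbb Ee^{A/2}\le2$. The coarsest cubes that meet $[0,1]^k$ lie in $[-6,7]^k$. Hence $\int_{[0,1]^k}e^{A/2}\le2\cdot13^d$.

Now translate the grids by a uniform random vector in $[0,6t_0)^k$. A point of $B(y,3t_j)$ shares its $j$-th cube with $y$ with probability at least $2^{-k}$. If $y\in S$ sees a hole at scale $j$, then by (a) the mean of $a_j(y)$ over translations is at least $(\kappa/24)^k$. Jensen's inequality in the translation, followed by Markov's inequality in $y$, proves (b). ∎

*Proof of Theorem 2.7(ii).*

*Step 1: a linear program.* Put $t_j=2^{-j}\sqrt\delta$ and $J=1+\lfloor\frac14\log_2(1/\delta)\rfloor$. Then $J\ge\frac14\log(1/\delta)$, and $t_j\ge\delta^{3/4}$ for $j<J$. For each atom $x$ of $\hat\mu$ and each $0\le j<J$, choose a cube $\prod_iQ_{ij}(x)\subset B(x,t_j)$ of radius $\kappa t_j$ that is safe for $x$. Let $\mathcal P_i$ be the finite partition of $\mathbb R^{d_i}$ generated by all the $Q_{ij}(x)$.

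Take non-negative variables $s_{xj}$ and $w_{xjiP}$, the latter for cells $P\in\mathcal P_i$ contained in $Q_{ij}(x)$. Maximize $\sum_{x,j}s_{xj}$ subject to
$$\sum_js_{xj}\le\hat\mu(\{x\}),\qquad \sum_Pw_{xjiP}=s_{xj},\qquad \sum_{x,j}w_{xjiP}\le\mu_i(P).$$
An optimizer defines a guide $\gamma$: it sends mass $s_{xj}$ from $x$ to the product over $i$ of the probability measures $\sum_P(w_{xjiP}/s_{xj})\,\mu_i(\cdot\mid P)$. Since the cubes are safe,
$$\Delta(\gamma)\le2NL\sqrt\delta+\Omega(1-|\gamma|).$$

Dualizing the last family of constraints gives $\mathcal P_i$-measurable functions $u_i\ge0$ with
$$1-|\gamma|=\mathbb E\Big[1\wedge\min_j\sum_im_{ij}\Big]-\sum_i\mathbb E\,u_i(Y_i),\qquad m_{ij}:=\min_{Q_{ij}(X)}u_i .\tag{4.4}$$
These functions maximize the right-hand side. Replacing $u_i$ by $u_i\wedge1$ does not decrease it, so we may assume $u_i\le1$.

We use the following observation twice. If $\mathsf d(X,Y)\le\delta^{3/4}$ and $m_{ij}>s$, then $Y_i$ sees a hole of $S=\{u_i\le s\}$ at scale $j$. The estimates below are trivial for those $s$ for which $S$ is empty.

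*Step 2: general densities.* Let $G=\{\mathsf d(X,Y)\le\delta^{3/4},\ p_i(Y_i)\le\rho\ \forall i\}$, so that $\mathbb P(G^c)\le\delta^{1/4}+\tau$. Put $\ell=\lceil J/N\rceil$, and let $U_i$ be the $\ell$-th largest of the numbers $(m_{ij})_{j<J}$. As $N(\ell-1)<J$, some $j$ satisfies $m_{ij}\le U_i$ for all $i$. By (4.4),
$$1-|\gamma|\le\mathbb P(G^c)+\sum_i\int_0^1\mathbb P\big(G,\ u_i(Y_i)\le s<U_i\big)\,ds .$$
On the event in the integral, $Y_i$ lies in $\{u_i\le s\}$ and sees holes of this set at $\ell$ or more scales. By Lemma 4.3(b), the event has probability at most $2\cdot13^d\rho\,\delta^\alpha$. This proves the first assertion.

*Step 3: densities between $1/\rho$ and $\rho$.* Now let
$$G=\{\mathsf d(X,Y)\le\delta^{3/4},\ B(Y_i,3t_0)\subset\mathcal X_i\ \forall i\},$$
so that $\mathbb P(G^c)\le\delta^{1/4}+6dN\rho\sqrt\delta$. Fix $i$ and $s$. Put $S=\{u_i\le s\}$, $b_j=\mu_i(\operatorname{dist}(\cdot,S)\ge\kappa t_j)$ and $K=\rho^2(12/\kappa)^d$.

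On $G\cap\{m_{ij}>s\}$, either $\operatorname{dist}(Y_i,S)\ge\kappa t_{j+1}$ or Lemma 4.3(a) applies to $Y_i$. By Fubini's theorem, the second alternative confines $Y_i$ to a set of volume at most $(12/\kappa)^d|H_j\cap\mathcal X_i|$. Also $|H_j\cap\mathcal X_i|\le\rho(b_{j+1}-b_j)$. Thus
$$\mathbb P(G,\ m_{ij}>s)\le(1+K)b_{j+1}-Kb_j .$$
Put $\vartheta=1/(1+K)$ and $c_j=\vartheta(1-\vartheta)^{J-1-j}$. The weighted sum telescopes:
$$\sum_{j<J}c_j\,\mathbb P(G,\ m_{ij}>s)\le b_J\le\mu_i(u_i>s).$$
Integrating in $s$ gives $\mathbb E[\mathbb 1_G\sum_jc_jm_{ij}]\le\mathbb E\,u_i(Y_i)$. Since $\sum_jc_j=1-(1-\vartheta)^J$, we have
$$1\wedge\min_j\sum_im_{ij}\le(1-\vartheta)^J+\sum_{i,j}c_jm_{ij}.$$
Hence (4.4) yields $1-|\gamma|\le\mathbb P(G^c)+\delta^{\vartheta/4}$. The second assertion follows because $\vartheta/4\ge1/(8K)$. ∎

The guide for part (iii) is a quantile shift, modelled on the quantile discretizations used for sums of risks [18].

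*Proof of Theorem 2.7(iii).* Let $X\sim\hat\mu$. For each $i$, choose a vertex $w$ with probability $g_w(X_i)$, and then draw $Y_i$ from the normalization of $g_w\mu_i$. The moment constraints give $Y_i\sim\mu_i$, and $|X_i-Y_i|\le2\eta$ (compare [8, Theorem A]). Discard the event that $p_i(Y_i)>\rho$ for some $i$. It has probability at most $\tau$.

Fix $v\in\mathcal U$, lying in the factor $\mathbb R^{d_i}$. On what remains of $\{v(X)=v\}$, the law of $Y_i$ has a density $\psi\le\rho$. Cut $\mathbb R^{d_i}$ into slabs of width $r_0$ perpendicular to $v$, and put $a=2\rho\eta/\kappa$. Move $Y$ to $Y'=Y+tv$, where $t$ is the least number with
$$\int_0^t\psi(Y_i+sv)\,ds=a .$$
Discard the outcome if no such $t$ exists within the slab of $Y_i$.

On each segment parallel to $v$ in a slab, this map is translation by $a$ in the cumulative mass coordinate. So the image measure has density at most $\psi$, the discarded mass on the segment is at most $a$, and each point is crossed by mass at most $a$. The last fact gives $\int t\psi\le ar_0$ on the segment. Integrating over segments and summing over $v$, the additional discarded mass is at most $C_d|\mathcal U|a/r_0$, and the mean shift is at most $C_d|\mathcal U|a$.

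The other coordinates are not moved, so the law of $(X,Y')$ on the retained outcomes is a guide. As $\psi\le\rho$, we have $t\ge2\eta/\kappa$. Hence $Y'\in B(X+tv,\kappa t)$, which is safe for $X$. Together with $\mathsf d(X,Y')\le2N\eta+t$, this bounds the defect as claimed. ∎

### 4.3. Proofs of results in Section 3

*Proof of Theorem 3.1(i).* Consider the baker's map
$$T(s,s')=\big(2s-\lfloor2s\rfloor,\ (s'+\lfloor2s\rfloor)/2\big),$$
a measure-preserving bijection of $[0,1)^2$. Let $F$ be the closure of the union of the graphs of $T$ and of the identity. Expectations below refer to Lebesgue measure on the square.

Let $\xi_j=\pm1$ encode the $(j+1)$-st binary digit of $s$. Then $\xi_j\circ T=\xi_{j+1}$, and $S_k=\xi_0+\dots+\xi_{k-1}$ is a simple random walk. Put
$$J=\lceil4\log_2(1/\eta)\rceil,\qquad K=\lceil100\sqrt J\,\rceil,\qquad \varepsilon=\frac1{8K},\qquad p_1=1+\varepsilon\xi_0,\qquad p_2=1 .$$
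These densities lie in $[7/8,9/8]$ on the square and have uniformly bounded variation.

A pair of functions $a,b\ge0$ defines a measure on $F$ that puts mass $a(x)\,dx$ at $(x,x)$ and $b(x)\,dx$ at $(x,Tx)$. Its marginal densities are $a+b$ and $a+b\circ T^{-1}$.

*Step 1: the true value.* Consider a coupling with cost $V$. Its restriction to $F$ has the form just described. The functions $e_1=p_1-a-b$ and $e_2=1-a-b\circ T^{-1}$ are non-negative, each has integral $V$, and
$$\varepsilon\xi_0=b-b\circ T^{-1}+e_1-e_2 .$$
Compose with $T^j$, sum over $j<k$, and take $L^1$ norms. This gives $\varepsilon\,\mathbb E|S_k|\le2+2kV$. Since $\mathbb ES_k^2=k$ and $\mathbb ES_k^4\le3k^2$, Hölder's inequality gives $\mathbb E|S_k|\ge\sqrt{k/3}$. With $k=3072K^2$ we obtain
$$\mathsf{OT}\ge\frac1{3072K^2}.$$

*Step 2: a measure on $F$ of nearly full mass.* For $l=0,1$, let $\varsigma_l$ be the first $k$ for which $\{S_l,\dots,S_k\}$ has diameter $K$. Then $\varsigma_1=1+\varsigma_0\circ T\ge\varsigma_0$. Put
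$$M=S_{\varsigma_0\wedge J},\qquad D=S_{\varsigma_1\wedge J}-S_{\varsigma_0\wedge J},\qquad \zeta=\xi_J\mathbb 1_{\{\varsigma_1>J\}} .$$
Then $|M|\le K$ and $M\circ T-M=D+\zeta-\xi_0$.

We have $D=0$ outside $E=\{\varsigma_0<\varsigma_1\wedge J\}$. On $E$, the walk reaches $\pm K$ at time $\varsigma_0$ without having returned to $0$. Suppose that it reaches $K$; the other case is symmetric. It then stays in $[0,K+1]$ up to time $\varsigma_1$, so $-K\le D\le1$. By optional stopping, $D$ has conditional mean zero. Thus $|D|\le K$ and $\mathbb E|D|\le2\,\mathbb P(E)$.

To bound $\mathbb P(E)$, start a simple random walk $S'$ at $1$. Stop it at the time $\varsigma$ when it hits $\{0,K\}$, or at time $J$ if that comes first. The martingales $S'_k$ and $(S'_k)^3-3kS'_k$ give
$$\mathbb E(S'_\varsigma)^3=1+3\,\mathbb E[\varsigma S'_\varsigma]\le1+3J .$$
Hence $\mathbb P(E)\le4J/K^3$ and $\varepsilon\,\mathbb E|D|\le J/K^4$.

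Now put $b=\frac12-\varepsilon M\circ T$ and $a=p_1-b-\varepsilon|D|$. Both are non-negative, and
$$a+b\le p_1,\qquad a+b\circ T^{-1}\le1+\varepsilon\zeta .$$
The corresponding measure $\nu$ on $F$ has mass at least $1-J/K^4$.

*Step 3: matching the moments.* The function $\zeta$ depends only on $s$, and has mean zero on each dyadic interval of length $2^{-J}$. Each hat function satisfies $|\partial_sg_v|\le1/\eta$ and $\int g_v\ge\eta^2/6$. So
$$\Big|\int g_v\zeta\Big|\le2^{-J}/\eta\le6\eta\int g_v .$$
As $6\varepsilon\le1$, the deficits $\int g_v\,d\mu_i-(1-\eta)\int g_v\,d\nu_i$ are non-negative. For each $i$, place these deficits at the vertices $v$. The two resulting measures both have mass $1-(1-\eta)|\nu|$. Adding any coupling of them to $(1-\eta)\nu$ gives a feasible relaxed solution. Therefore $\mathsf{OT}_{\rm relax}\le\eta+J/K^4$, and for small $\eta$,
$$\mathsf{OT}-\mathsf{OT}_{\rm relax}\ge\Big(\frac1{3072}-\frac1{10^4}\Big)\frac1{K^2}-\eta\ge\frac c{\log(1/\eta)} .\qquad∎$$

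The remaining two parts use a common lemma.

**Lemma 4.4.** *Let $N\ge2$, $d_i=d$ and $F\subset[0,\frac12]^{Nd}$. For each $i$, let $Q_{i1},\dots,Q_{iM}$ be disjoint Borel subsets of $[0,\frac12]^d$, each of volume $w>0$. Assume that:*

*(a) $F\cap\prod_i\bigcup_lQ_{il}\subset\bigcup_l\prod_iQ_{il}$;*

*(b) for each $l$, the uniform distributions on $Q_{1l},\dots,Q_{Nl}$ have a coupling concentrated on $F$.*

*Then, for all bounded test functions with $|\mathcal G_1|\le M/2-1$, there are marginals with $p_i\le2$ and $\mathsf{OT}-\mathsf{OT}_{\rm relax}\ge wM/4$.*

*Proof.* For $t\in[0,2]^M$ with $\sum_lt_l=M$, let $\mu_i^t$ have density $t_l$ on $Q_{il}$, with the remaining mass spread uniformly over $[0,1]^d\setminus[0,\frac12]^d$. Its density is at most $2$. Let $\mathbf 1=(1,\dots,1)$.

The vectors $t$ with $\mu_1^t\in[\mu_1^{\mathbf 1}]_{\mathcal G_1}$ form a non-empty polytope. A vertex $t$ of it has at most $|\mathcal G_1|+1\le M/2$ coordinates outside $\{0,2\}$. Hence
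$$\sum_l(1-t_l)^+=\tfrac12\sum_l|1-t_l|\ge M/4 .$$
Take the marginals $\mu_1^t,\mu_2^{\mathbf 1},\dots,\mu_N^{\mathbf 1}$. By (a), each of their couplings gives $F$ mass at most $w\sum_l\min\{t_l,1\}\le\frac34wM$. By (b), some coupling of $\mu_1^{\mathbf 1},\dots,\mu_N^{\mathbf 1}$ gives $F$ mass $wM$, and this coupling is feasible for the relaxed problem. ∎

*Proof of Theorem 3.1(ii).* Write $\kappa=2^{-h-2}$ with $h\ge1$, and put $k=\lceil2\log_2(4m)/(Nd)\rceil$ and $J=Nk$. A cube of level $j$ means a dyadic cube of side $2^{-j-1}$ in $[0,\frac12]^d$ or in $[0,\frac12]^{Nd}$.

For $0\le j<J$, take from every level-$j$ cube in $[0,\frac12]^d$ its closed lower corner subcube of level $j+h$, and let $H_j$ be the union of these subcubes. Let $i(j)\in\{1,\dots,N\}$ be congruent to $j$ modulo $N$.

Avoiding $H_j$ is an increasing event in the binary digits, and it has probability $1-2^{-hd}$. Increasing events are positively correlated, by Harris's inequality. So, for each $i$, we can choose
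$$M=\big\lceil2^{(J+h)d}(1-2^{-hd})^k\big\rceil$$
open cubes $Q_{il}$ of level $J+h$ that avoid every $H_j$ with $i(j)=i$. Put
$$F=\bigcup_{j<J}\big\{x\in[0,\tfrac12]^{Nd}:x_{i(j)}\in H_j\big\}\ \cup\ \bigcup_l\prod_i\overline{Q_{il}} .$$
Conditions (a) and (b) of Lemma 4.4 hold, the latter with product couplings.

We check thickness. Every set is safe for a point outside $F$. Let $x\in F$ and $r\le\frac12$, and choose $j$ with $2^{-j-1}\le r<2^{-j}$. If $j<J$, a closed level-$j$ cube containing $x$ has a subcube of level $j+h$ inside $F$. If $j\ge J$, then $x$ itself lies in a closed cube of level $j+h$ inside $F$. In both cases we have found a safe cube in $B(x,r)$ of radius $2^{-j-h-2}\ge\kappa r$.

Finally, $M\ge2^{Jd-k}\ge2^{Jd/2}\ge4m\ge2m+2$. Using $1-s\ge4^{-s}$ for $0\le s\le\frac12$, and $\beta\le1$, we get
$$wM\ge2^{-d}(1-2^{-hd})^k\ge2^{-d-1}(4m)^{-\beta}\ge2^{-d-3}m^{-\beta}.$$
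Lemma 4.4 gives (3.1). ∎

For the last part we use Cantor sets built from Behrend's sets, a construction found in the work of Fraser, Shmerkin and Yavicoli [10].

*Proof of Theorem 3.1(iii).* By Behrend's theorem [4], there are sets $A\subset\{0,\dots,R-1\}$ of size $R^{1-o(1)}$ in which $a+a''=2a'$ forces $a=a'=a''$. Put $b=4R$, and take $R$ so large that $|A|/b\ge|A|^{-\beta}$. Let
$$F=\big\{x\in[0,\tfrac12]^3:\ b\,|x_1-2x_2+x_3|\le x_3-x_1\big\}.$$
This is a convex polytope with non-empty interior.

Let $k$ be the least integer with $M:=|A|^k\ge2m+2$. For $a\in A^k$ and $i=1,2,3$, put
$$Q_{ia}=\sum_{j=1}^ka_jb^{-j}+[0,b^{-k}/4].$$
These intervals are disjoint for distinct $a$. By backward induction on $j$, each point of $Q_{ia}$ exceeds $\sum_{l\le j}a_lb^{-l}$ by an amount in $[0,b^{-j}/4]$. In particular $Q_{ia}\subset[0,\frac14]$. The diagonal coupling gives condition (b) of Lemma 4.4.

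For condition (a), suppose that the digit strings of $x_1,x_2,x_3$ are not all equal, and let $j$ be the first position at which they differ. Since $A$ contains no non-trivial progression,
$$|x_1-2x_2+x_3|\ge b^{-j}/2,\qquad |x_3-x_1|\le Rb^{-j}.$$
Hence $x\notin F$.

Lemma 4.4 now gives a gap of at least $\frac1{16}(|A|/b)^k\ge\frac1{16}M^{-\beta}$. Since $M\le4|A|m$, this proves (3.1). ∎
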